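# How Many In-Context Examples Can a Transformer Use without Positional Encoding?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the standard regression testbed for in-context learning, a covariate and its label are separate tokens, and only their adjacency says that they belong together. Removing the positional encoding has been found to help such models on unseen prompt lengths. We ask how many examples the model can then use. Consider a causal softmax Transformer of depth $L$ and any width, whose scores, values, head counts and Lipschitz constants are at most $\Lambda$. For every prior with a density and at every prompt length, its predictions of the mean and of the noise level are each off by at least $\Lambda^{-O(L)}$ with probability at least $1/3$. The model is therefore worth at most $\Lambda^{O(L)}$ examples, however many it receives. The exponent has the right order. For $\Lambda\gtrsim\log T$, matching the Bayes-optimal predictor up to length $T$ takes depth $\Theta(1+\log T/\log\Lambda)$, whereas two layers suffice with a distance bias. Logarithmic temperature scaling does not close the gap. The proof cuts any prompt into few blocks within which the model ignores the pairing, and shows that each block carries little information, whatever its length.

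## 1 Introduction

In-context learning (ICL) is often studied by training a Transformer on prompts $(x_1,y_1,x_2,y_2,\dots)$ from a random regression task (Garg et al., 2022). Liu, Cai, Chen and Li (2024) train such a model to predict both the mean and the uncertainty of the next label. They find that it extends much better to unseen lengths once the positional encoding is removed.

This finding leaves something unexplained. To regress $y$ on $x$, the model has to know which label goes with which covariate. Without positional encoding, its only source for this is the causal mask. The mask determines positions in principle (Kazemnejad et al., 2023), but the prefixes seen by neighboring tokens become more and more alike. This work asks how much of the pairing survives, measured by the number of examples the model can exploit.

Our contributions are as follows:

- We prove an error floor of $\Lambda^{-O(L)}$ for both the mean and the uncertainty prediction (Theorem 3.1). It holds for every depth, width and prompt length, even if the weights are chosen for that length. It is polynomial in the size of the attention scores, so it remains informative when attention is sharp.

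- We show that the exponent has the right order and that a relative positional bias removes the obstruction (Theorem 3.3). At constant depth, the size needed for length $T$ is polynomial in $T$ without positional encoding and at most logarithmic with the bias.

- We draw two consequences for length shift (Section 4). A fixed model eventually depends on the task only through the variance of the labels. Multiplying the scores by the logarithm of the position gives at best a polylogarithmic rate.

Further related work is discussed in Appendix A.

## 2 Problem Setup

A task is a vector $\theta=(w,\sigma)\in\mathbb R^d\times(0,\infty)$ drawn from a prior $\pi$. Given $\theta$, the examples are i.i.d., with
$$x_i\sim\mathcal N(0,I_d),\qquad y_i=w^\top x_i+\sigma\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,1)\text{ independent of }x_i.$$
The Euclidean norm of the task satisfies $|\theta|^2=\mathrm{Var}(y_i\mid\theta)$. The model reads the prompt $H_t=(x_1,y_1,\dots,x_t,y_t,x_{t+1})$, one token per entry, and returns $\mathtt{TF}(H_t)=(\hat y,\hat\sigma)$.

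We use the loss $\log\hat\sigma+(y-\hat y)^2/(2\hat\sigma^2)$ of Liu et al. (2024). The excess risk over a predictor that knows the task is
$$\mathcal E_t=\mathbb E\Big[\log\frac{\hat\sigma}{\sigma}+\frac{\sigma^2+\Delta^2}{2\hat\sigma^2}-\frac12\Big]\ \ge\ \frac12\,\mathbb E\log\Big(1+\frac{\Delta^2}{\sigma^2}\Big),\qquad \Delta=\hat y-w^\top x_{t+1}.\tag{1}$$
The inequality follows by minimizing over $\hat\sigma$.

An *$(L,\Lambda)$-Transformer* is a causal softmax Transformer with $L$ layers and no positional encoding. Its attention scores, value norms, numbers of heads and Lipschitz constants are at most $\Lambda\ge2$. Its token-wise maps are otherwise arbitrary. Appendix B gives the definition, which covers the GPT-2 architecture with the position embedding removed.

We write $C$ for absolute constants, and $c_\pi,C_\pi$ for positive constants that depend on $\pi$ and $d$. They may change from line to line.

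### 2.1 Motivation for the question

The experiments of Liu et al. use the *conjugate prior*
$$\sigma^2\sim\text{Inv-Gamma}(\underline\tau,\bar\tau),\qquad w\mid\sigma\sim\mathcal N(\bar w,\sigma^2I_d),\qquad \underline\tau>1.$$
Its Bayes-optimal predictor has errors of order $t^{-1/2}$. An error floor $\kappa$ thus means that a model does no better than this predictor does with about $\kappa^{-2}$ examples.

Liu et al. identify one such floor, caused by a finite context window. We look for a floor that remains when the window is unlimited. The uncertainty objective is a natural place to find it. Tasks with the same $|\theta|$ give the same law to the covariates and the same law to the labels. Only the pairing tells how much of the label variance is noise.

## 3 In-Context Learning without Positional Encoding

**Theorem 3.1.** *Let $\pi$ have a Lebesgue density. For every $(L,\Lambda)$-Transformer and every $t\ge1$,*
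$$\mathbb P\big(|\hat y-w^\top x_{t+1}|\ge\kappa\big)\ge\frac13,\qquad \mathbb P\big(|\hat\sigma-\sigma|\ge\kappa\big)\ge\frac13,\qquad \mathcal E_t\ge c_\pi\kappa^2,\tag{2}$$
*where $\kappa=c_\pi\Lambda^{-CL}$. If $t\ge C_\pi e^{CL\Lambda}$, then (2) holds with $\kappa=c_\pi$.*

The main step is a statement about two tasks, which involves neither the prior nor the dimension. When the task changes and $|\theta|$ stays fixed, the correct answer moves linearly. The model's answer moves only quadratically.

**Theorem 3.2.** *Let $B\ge2$, $t\ge1$ and $W=(B\Lambda^L\log 3t)^C$. Suppose that*
$$|\theta|=|\theta'|\le B,\qquad \sigma,\sigma'\ge1/B,\qquad |\theta-\theta'|\le1/W.$$
*For every $(L,\Lambda)$-Transformer, the prompts $H_t,H_t'$ of the two tasks can be coupled, with the same query $x_{t+1}$, so that*
$$\mathbb P\big(|\mathtt{TF}(H_t)-\mathtt{TF}(H'_t)|\le W|\theta-\theta'|^2\big)\ge0.9.$$

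**Proof sketch.** First, we measure elapsed time by the attention that a hypothetical next label would pay to the newest token. These weights telescope against the logarithm of the softmax normalizer, so their sum over any prompt is small (Lemma D.2). Second, we use this clock to cut the prompt into $\mathrm{poly}(B\Lambda^L\log 3t)/\varepsilon$ blocks. Forgetting the order of the labels within the blocks changes the output by at most $\varepsilon$ (Lemma D.4). Third, a block with unordered labels has bounded Fisher information in the directions that preserve $|\theta|$ (Lemma D.5). Fourth, the cuts depend on the data, but a martingale argument shows that this costs only logarithmic factors (Lemma D.6). Taking $\varepsilon$ proportional to $|\theta-\theta'|^2$ gives Theorem 3.2. A two-point argument then gives Theorem 3.1, with Proposition 4.1 covering the very long prompts. The details are in Appendix C.

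We turn to the converse. Say that a model *tracks the Bayes-optimal predictor up to length $T$* if, with probability at least $0.9$, the two outputs are within $1/T$ for all $t\le T$.

**Theorem 3.3.** *Let $\pi$ be the conjugate prior, $T\ge C_\pi$ and $\Lambda\ge C_\pi\log T$.*

*(a) The least depth of an $(L,\Lambda)$-Transformer that tracks the Bayes-optimal predictor up to length $T$ is*
$$\Theta\Big(1+\frac{\log T}{\log\Lambda}\Big),$$
*with absolute implied constants. Depth $5+\lceil2\log(2T+1)/\log\Lambda\rceil$ suffices.*

*(b) Depth two suffices if a head may subtract $\lambda(j-i)$ from the score of query position $j$ and key position $i$, for some $\lambda\le\Lambda$.*

The bias in (b) is that of Press et al. (2022). For $\Lambda$ polylogarithmic in $T$, the theorem separates depth $2$ from depth $\Theta(\log T/\log\log T)$.

**Comparison with previous results.** The closest work is Xing et al. (2024), who also study regression with separate covariate and label tokens. They show that a restricted one-layer model fails. They also construct a two-layer model without positional encoding whose error on noiseless data is $O_p(\sqrt{d/\log t})$. Its second layer is a linear attention that sums over the tokens and divides by $\log t$. This is an average amplified by a factor of order $t/\log t$, so the construction is consistent with Theorem 3.1. They give no lower bound for deep models.

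Bounds based on attention dilution (Hahn, 2020; Barbero et al., 2024; Veličković et al., 2025; Xiang, 2026) use the fact that one token among $t$ has weight at most $e^{2\Lambda}/t$. That estimate says nothing once $\Lambda\gtrsim\log t$. Nor does a small influence of each token prevent regression, since least squares has the same property. Theorem 3.1 bounds the information extracted from all the examples together, with a polynomial dependence on $\Lambda$. We know of no earlier lower bound of this kind for Transformers of arbitrary depth.

**Extension to other problems.** The cutting lemma is deterministic. It applies to arbitrary covariates and bounded scalar labels, and so also to nonlinear regression and classification. The Gaussian linear model enters only through the information bound and a tail bound on the labels.

## 4 In-Context Learning under Length Shift

### 4.1 Fixed weights

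Theorem 3.1 allows the model to depend on $t$. For a model that is trained once and then given longer prompts, the limit can be identified.

**Proposition 4.1.** *For every $(L,\Lambda)$-Transformer there is a function $F_\infty$ such that, for every task and every $t\ge1$,*
$$\mathbb E_\theta\big|\mathtt{TF}(H_t)-F_\infty(x_{t+1},|\theta|)\big|\le e^{CL\Lambda}/\sqrt t.$$

In the limit, the model gives the same mean and uncertainty on pure noise as on an almost noiseless task with the same label variance. Whatever it learns about the direction of $w$ at moderate lengths is eventually lost.

### 4.2 Temperature scaling

Sharpening the attention extends the usable length of models without positional encoding (Wang et al., 2024). Logarithmic scalings prevent dilution altogether (Chiang and Cholak, 2022; Nakanishi, 2025). They still cannot give a polynomial rate.

**Corollary 4.2.** *Modify an $(L,\Lambda)$-Transformer in either or both of the following ways: multiply the scores of query position $j$ by $\log j$, or let the embedding of $x_i$ depend arbitrarily on $i$. If $\pi$ has a density, then (2) holds with $\kappa=c_\pi(\Lambda\log3t)^{-CL}$.*

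In particular, it is not enough to give positions to the covariates alone.

## 5 Conclusion and Limitations

Without positional encoding, a Transformer can use at most $\Lambda^{O(L)}$ regression examples, and the exponent has the right order when $L\log\Lambda$ is small compared with $\Lambda$. This limit affects the uncertainty prediction as well as the mean, and a larger context window does not remove it.

Our constants are far too large to constrain experiments at length $100$, so the results do not conflict with the observations of Liu et al. (2024). The lower bounds need bounded scores and Lipschitz maps, which excludes layer normalization without its stabilizing constant. They also use that the labels are scalar. The constructions in Theorem 3.3 use general Lipschitz token-wise maps, and we do not bound the widths of ReLU networks that would implement them. The best exponent at a given depth remains open.

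## A Related Works

**Transformers without positional encoding.** Haviv et al. (2022) observe that causal models learn positions on their own. Kazemnejad et al. (2023) recover position $j$ from a uniform attention weight $1/j$, and our construction for Theorem 3.3(a) uses their idea. Huang et al. (2025) study which formal tasks admit length generalization. Furuya et al. (2026) prove worst-case approximation lower bounds when positions enter only through the scores. Guo et al. (2026) prove a lower bound for copying repeated strings that rests on rounding. Our bounds hold in exact arithmetic and for random prompts. Proposition 4.1 is a law of large numbers in the spirit of mean-field descriptions of masked attention, such as Castin et al. (2024).

**Broken samples.** Estimating a correlation from unpaired data goes back to DeGroot and Goel (1980). Bai and Hsing (2005) show that consistent testing is impossible under spectral conditions, and Jiao et al. (2025) obtain sharp thresholds. Lemma D.5 is a finite-sample form of this phenomenon, which we prove directly as a tool.

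**Potential arguments.** Telescoping the logarithm of a normalizer is standard for exponential weights (Cesa-Bianchi and Lugosi, 2006). In Lemma D.2 the query also moves, and we control its motion by induction over the layers.

## B Transformer Model

**Definition B.1.** States and values are vectors in Euclidean spaces of any finite dimension. A covariate token $x$ has initial state $E_X(x)$, and a label token $y$ has initial state $E_Y(y)$. One fixed start token may precede the prompt. For $l=1,\dots,L$, each head $m$ computes
$$o_j^{l,m}=\frac{\sum_{i\le j}e^{a^{l,m}(h_j^{l-1},h_i^{l-1})}\,v^{l,m}(h_i^{l-1})}{\sum_{i\le j}e^{a^{l,m}(h_j^{l-1},h_i^{l-1})}},\qquad\text{and}\qquad h_j^l=\Phi^l\big(h_j^{l-1},(o_j^{l,m})_m\big).$$
The map $\Phi^L$ takes values in $\mathbb R\times(0,\infty)$. The output is the final state of the last token.

**Assumption B.2.** In an $(L,\Lambda)$-Transformer:

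- $E_X$ is measurable and $E_Y$ is $\Lambda$-Lipschitz.
- Each layer has at most $\Lambda$ heads.
- Each $a^{l,m}$ and $v^{l,m}$ is bounded in norm by $\Lambda$ and is $\Lambda$-Lipschitz in each argument.
- Each $\Phi^l$ is $\Lambda$-Lipschitz for the maximum of the Euclidean norms of its arguments.

Layer normalization with a stabilizing constant $\epsilon_{\rm LN}>0$ is bounded and Lipschitz. GPT-2 blocks therefore satisfy the assumption, with $\Lambda$ polynomial in the weight norms, the width and $1/\epsilon_{\rm LN}$. This is the causal architecture used in the experiments of Liu et al. The unmasked model in their Appendix B is exactly invariant under permutations of the labels.

We drop the superscripts of $a$ and $v$ when the head is fixed. Throughout, $A=5\Lambda^3$ and $K=(2A)^L$.

## C Proofs of the Results in the Main Paper

### C.1 Proof of Theorem 3.2

Assume $\theta\ne\theta'$ and let $R=4B\sqrt{\log3t}$. Under either task, some label exceeds $R$ in absolute value with probability at most $2t(3t)^{-8}<0.01$.

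For $0<\varepsilon\le1/(2\Lambda)$, take the cutting rule of Lemma D.4. By Lemma D.6, the laws of its transcript under the two tasks are at total variation distance at most
$$|\theta-\theta'|\sqrt{W_0/\varepsilon},\qquad W_0=(B\Lambda^L\log3t)^C.$$
Choose the exponent in $W$ so that $W\ge800\Lambda W_0$, and put $\varepsilon=400W_0|\theta-\theta'|^2$. Then $\varepsilon\le1/(2\Lambda)$, and the distance is at most $0.05$.

Couple the transcripts maximally, complete each to a sample using its conditional law, and draw one independent query. With probability at least $0.93$, the transcripts agree and all labels lie in $[-R,R]$. Both outputs are then within $\varepsilon$ of the same value. They differ by at most $2\varepsilon\le W|\theta-\theta'|^2$. ∎

### C.2 Proof of Proposition 4.1

Let $\nu$ be the equal mixture of the laws of a covariate token and a label token. It depends on the task only through $|\theta|$. Let $g^0(z)$ be the initial state of a token $z$, and define
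$$g^l(z)=\Phi^l\bigg(g^{l-1}(z),\Big(\frac{\int e^{a^{l,m}(g^{l-1}(z),g^{l-1}(z'))}\,v^{l,m}(g^{l-1}(z'))\,d\nu(z')}{\int e^{a^{l,m}(g^{l-1}(z),g^{l-1}(z'))}\,d\nu(z')}\Big)_m\bigg).$$
Write $z_j$ for the $j$-th token and $e_j^l=\mathbb E|h_j^l-g^l(z_j)|$, so that $e_j^0=0$.

Divide the numerator and denominator of $o_j^{l,m}$ by $j$. The denominator is at least $e^{-\Lambda}$, and all summands are bounded by $e^{C\Lambda}$ and are $e^{C\Lambda}$-Lipschitz in the states. Replacing each $h_i^{l-1}$ by $g^{l-1}(z_i)$ therefore costs at most $e^{C\Lambda}(e_j^{l-1}+j^{-1}\sum_{i\le j}e_i^{l-1})$ in expectation.

Now condition on $z_j$. The examples before the one containing $z_j$ are i.i.d. and account for all but at most three of the $j$ tokens. A variance bound shows that replacing the averages by their $\nu$-integrals costs at most $e^{C\Lambda}/\sqrt j$. Summing over the heads,
$$e_j^l\le e^{C\Lambda}\Big(e_j^{l-1}+\frac1j\sum_{i\le j}e_i^{l-1}+\frac1{\sqrt j}\Big).$$
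Since $\sum_{i\le j}i^{-1/2}\le2\sqrt j$, induction gives $e_j^l\le e^{Cl\Lambda}/\sqrt j$. Take $F_\infty$ to be $g^L$ on covariate tokens. ∎

### C.3 Proof of Theorem 3.1

Choose $B\ge2$ so that
$$\Theta_0=\{\theta:\ |w_1|\ge2/B,\ \sigma\ge2/B,\ |\theta|\le B\}$$
has prior mass at least $0.99$. Let $O_\varphi$ be the rotation by $\varphi$ in the $(w_1,\sigma)$-plane. Extend the density of $\pi$ by zero to $\mathbb R^{d+1}$. Rotations act continuously on $L^1$, so there is $\varphi_0\in(0,B^{-2}]$ such that $O_\varphi$ changes the density by at most $0.01$ in $L^1$ for all $0<\varphi\le\varphi_0$.

For such $\varphi$, let $\theta\in\Theta_0$ and $\theta'=O_\varphi\theta$. Then $|\theta-\theta'|\le B\varphi$ and $\sigma'\ge1/B$. Both $|w_1'-w_1|$ and $|\sigma'-\sigma|$ are at least
$$(2/B)\sin\varphi-B\varphi^2/2\ \ge\ \varphi/B.$$
Hence $|(w'-w)^\top x_{t+1}|\ge\varphi/(10B)$ with probability at least $0.92$.

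Call $\varphi$ *good* if, for every $\theta\in\Theta_0$, the two prompts can be coupled with a common query so that the outputs differ by at most $\varphi/(20B)$ with probability at least $0.9$. For a good $\varphi$, set $\kappa=\varphi/(40B)$. Let $f(\theta)$ be the probability under $\theta$ that the mean prediction errs by at least $\kappa$, with $f=0$ when $\sigma\le0$. The triangle inequality gives
$$f(\theta)+f(O_\varphi\theta)\ge0.82\qquad\text{on }\Theta_0.$$
Integrating yields $2\int f\,d\pi+0.01\ge0.82\cdot0.99$, so $\int f\,d\pi\ge0.4$. The same argument applies to $\hat\sigma$. Since $\sigma\le B$ with probability at least $0.99$, (1) gives $\mathcal E_t\ge c_\pi\kappa^2$.

It remains to find a good $\varphi$. If $\sqrt t\ge800Be^{CL\Lambda}/\varphi_0$, then $\varphi_0$ is good by Proposition 4.1 and Markov's inequality. This gives $\kappa=c_\pi$.

For every $t$, Theorem 3.2 shows that $\varphi=\min\{\varphi_0,1/(20B^3W)\}$ is good, so we may take
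$$\kappa=c_\pi/W.\tag{3}$$
If $t$ is below the preceding threshold, then $\log3t\le C_\pi L\Lambda$, and so $W\le C_\pi\Lambda^{CL}$. ∎

### C.4 Proof of Theorem 3.3

By conjugacy, the Bayes-optimal predictor at the query $x$ is
$$y_t^*=w_t^\top x,\qquad \sigma_t^{*2}=\frac{\bar\tau_t}{\underline\tau+t/2-1}\,(1+x^\top\Sigma_tx),$$
where, with sums over $i\le t$,
$$\Sigma_t=\Big(I+\sum x_ix_i^\top\Big)^{-1},\quad w_t=\Sigma_t\Big(\bar w+\sum x_iy_i\Big),\quad \bar\tau_t=\bar\tau+\tfrac12\Big(\sum y_i^2+|\bar w|^2-w_t^\top\Sigma_t^{-1}w_t\Big).$$

*Lower bound.* We have $\mathbb E(y_T^*-w^\top x)^2=\mathbb E\sigma^2\cdot\mathbb E\operatorname{tr}\Sigma_T\le C_\pi/T$. A tracking model therefore has mean error at most $C_\pi/\sqrt T$ with probability at least $0.8$. Theorem 3.1 forces $\Lambda^{CL}\ge c_\pi\sqrt T$, which is the lower bound in (a).

*The last layer.* Put $u=1/(2t+1)$ and
$$M_t=u\Big(1,\ \sum x_ix_i^\top,\ \sum x_iy_i,\ \sum y_i^2\Big).$$
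Almost surely, $M_t$ converges, $u\Sigma_t^{-1}\to I/2$, and $u\bar\tau_t\to\sigma^2/4$. Take $R=C_\pi\sqrt{\log T}$. With probability at least $0.9$, all tokens of $H_T$ have norm at most $R$, and for all $t\ge0$,
$$|M_t|\le C_\pi,\qquad u\Sigma_t^{-1}\succeq c_\pi I,\qquad u\bar\tau_t\ge c_\pi.$$
Also $u(\underline\tau+t/2-1)=u(\underline\tau-1)+(1-u)/4\ge c_\pi$. On this region the Bayes-optimal predictor is a $C_\pi R^2$-Lipschitz function of $(M_t,x)$, with $\sigma_t^*\ge c_\pi$. Extend it coordinatewise to a globally Lipschitz function, and bound the second coordinate below by $c_\pi$.

We use no start token. Embed each token, clipped to norm $R$, together with a flag that is $+1$ for covariates and $-1$ for labels. Suppose that each label $y_i$ has obtained a vector $\tilde x_i$ with $|\tilde x_i-x_i|\le\delta$ and $|\tilde x_i|\le R$. The last layer attends uniformly, with value $(1,0,0,0)$ for a covariate and $(-1,\tilde x_i\tilde x_i^\top,\tilde x_iy_i,y_i^2)$ for a label. At the query it obtains $M_t$ up to $CR\delta$, and it applies the function above. After clipping its arguments, this layer has size at most $C_\pi R^2\le\Lambda$. The output error is at most $C_\pi R^3\delta$. It therefore suffices to copy each covariate to the next token with $\delta=T^{-2}$.

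*Copying with a distance bias.* Give covariate keys the score $2\lambda$ and label keys the score $0$, and subtract $\lambda(j-i)$. A label then puts weight at most $2e^{-\lambda}$ outside the preceding token. Taking $\lambda=C\log T$ proves (b).

*Copying without positional encoding.* Let $n=2T+1$.

1. One layer averages the flags. The result is $1$ at the first token and at most $1/3$ elsewhere.
2. A second layer averages a Lipschitz function of this result that equals $1$ at the first token and $0$ elsewhere. This gives $1/j$ at position $j$.
3. The next $k=\lceil2\log n/\log\Lambda\rceil$ layers each multiply that coordinate by $\Lambda$.
4. One layer applies a Lipschitz extension of $\Lambda^k/j\mapsto j$. This map is $1$-Lipschitz for $j\le n$, because $\Lambda^k\ge n^2$.
5. One layer uses the score $-\lambda\min\{1,|j-1-i|\}$. A label puts weight at most $ne^{-\lambda}$ outside the preceding token, so $\lambda=C\log T$ suffices.

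With the last layer, the depth is $k+5$. ∎

### C.5 Proof of Corollary 4.2

The proofs of Lemmas D.1, D.2 and D.4 treat a covariate token as an arbitrary initial state. Theorem 3.2, and hence (3), therefore hold when $E_X$ depends on the index.

To simulate the scaling, add a first layer that gives every token the logarithm of its position. Covariates and the start token receive it from their embeddings. Let $n_i$ be the position of $y_i$. Give $x_i$ the value $n_i\log n_i-n_{i-1}\log n_{i-1}$, omitting the second term for $i=1$, and give all other tokens the value $0$. Uniform attention then returns $\log n_i$ at $y_i$. The values are at most $C\log3t$.

Later layers carry this coordinate, clip it to $[0,\log(2t+2)]$, and multiply their scores by it. The result is an $(L+1,C\Lambda\log3t)$-Transformer with indexed covariates, and (3) applies. ∎

## D Proofs of Lemmas

### D.1 Stability of a layer

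**Lemma D.1.** *Consider a token in each of two sequences. Match some of the tokens that they attend to, including the two tokens themselves with each other. Suppose that matched states at level $l-1$ differ by at most $\delta$. Suppose also that, in each head of layer $l$, the unmatched tokens of the two sequences have total attention weight at most $\alpha$. Then the two states at level $l$ differ by at most $A(\delta+\alpha)$.*

*Proof.* Deleting the unmatched tokens moves the two head outputs by at most $2\Lambda\alpha$ in total. Matched scores differ by at most $2\Lambda\delta$, and matched values by at most $\Lambda\delta$. The standard bound $\|\mathrm{softmax}(p)-\mathrm{softmax}(q)\|_1\le2\|p-q\|_\infty$ shows that the remaining averages differ by at most $\Lambda\delta+4\Lambda^2\delta$. Now apply $\Phi^l$. ∎

We will iterate the lemma in the form
$$\delta_l\le A(\delta_{l-1}+\alpha)\ \text{ for all }l\le l_0\quad\Longrightarrow\quad\delta_{l_0}\le K(\delta_0+\alpha).\tag{4}$$

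### D.2 The clock of a sequence

Fix $R\ge2$ and any sequence of tokens $z_1,\dots,z_n$, in any order. For $0\le j\le n$ and $|y|\le R$, let $G_j^l(y)$ be the level-$l$ state of a label $y$ appended after the first $j$ tokens. We call this label a *probe*. If $z_j$ is itself a label $y$, its state is $G_{j-1}^l(y)$.

Let $p_j^{l,m}(y)$ be the weight that the probe after $z_j$ gives to $z_j$ in head $(l,m)$. Define the *clock* by $\Gamma_0=0$ and
$$\Gamma_j-\Gamma_{j-1}=\sup_{|y|\le R}\ \max_{l,m}\ p_j^{l,m}(y).$$
Divide $[-R,R]$ into $J=\lceil2RK\Lambda^2\rceil$ *cells* of length at most $1/(K\Lambda^2)$.

**Lemma D.2.** *At every level $l$:*

*(a) $|G_j^l(y)-G_j^l(y')|\le1/\Lambda$ if $y$ and $y'$ lie in the same cell.*

*(b) $|G_j^l(y)-G_i^l(y)|\le K|\Gamma_j-\Gamma_i|$.*

*Moreover, (c) $\Gamma_n\le CR\Lambda^{CL}\log(n+1)$.*

*Proof.* For (a), use (4) with $\delta_0\le\Lambda|y-y'|$ and $\alpha=0$. For (b), compare the probes after $z_{j-1}$ and after $z_j$. Only $z_j$ is unmatched, so (4) applies with $\delta_0=0$ and $\alpha=\Gamma_j-\Gamma_{j-1}$. Then sum over consecutive positions.

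For (c), first fix $y$. Put $\delta_j^l=|G_j^l(y)-G_{j-1}^l(y)|$ and $D_l=\sum_j\delta_j^l$, so that $D_0=0$. Let $Z_j$ be the softmax normalizer of the probe after $z_j$ in head $(l,m)$. Removing the term of $z_j$ from $Z_j$ leaves the terms of $Z_{j-1}$, with scores changed by at most $2\Lambda\delta_j^{l-1}$. Thus $(1-p_j^{l,m})Z_j\ge e^{-2\Lambda\delta_j^{l-1}}Z_{j-1}$, and
$$p_j^{l,m}\le-\log(1-p_j^{l,m})\le\log Z_j-\log Z_{j-1}+2\Lambda\delta_j^{l-1}.$$
We have $Z_0\ge e^{-\Lambda}$ and $Z_n\le(n+1)e^\Lambda$. With $U=2\Lambda+\log(n+1)$, summing gives
$$\sum_jp_j^{l,m}\le U+2\Lambda D_{l-1}.$$
Lemma D.1 then yields
$$D_l\le A\Big(D_{l-1}+\sum_m\sum_jp_j^{l,m}\Big)\le3A\Lambda^2(D_{l-1}+U).$$
By induction $D_l\le\Lambda^{Cl}U$. Hence $\sum_j\max_{l,m}p_j^{l,m}(y)\le\Lambda^{CL}\log(n+1)$.

By (a), moving $y$ within a cell changes each of its scores by at most $2$, and each of its weights by a factor of at most $e^4$. Summing the last bound over one point per cell proves (c). ∎

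### D.3 Cutting the prompt

**Definition D.3.** A *cutting rule* splits the $t$ examples into consecutive *rounds*. A round consists of a *run* of $b\ge0$ examples followed by one *closing* example. Its *summary* consists of $b$, its covariates in order, the multiset of labels in the run, and the closing label. We require that the event "the run has length $b$" be determined by the earlier summaries and by the summary that the round would have with that length. The *transcript* $\mathcal T$ is the list of summaries.

**Lemma D.4.** *Fix an $(L,\Lambda)$-Transformer, $R\ge2$ and $0<\varepsilon\le1/(2\Lambda)$. There are a cutting rule that always has at most $(R\Lambda^L\log3t)^C/\varepsilon$ rounds and a function $F$ such that*
$$|\mathtt{TF}(H_t)-F(\mathcal T,x_{t+1})|\le\varepsilon\qquad\text{whenever all }|y_i|\le R.$$

*Proof.* Replace each label by its projection onto $[-R,R]$. Set
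$$\beta=\frac{\varepsilon}{4K^2},\qquad\eta=\frac{\beta}{22J}.$$
Along with the rounds we build a reordering of the prompt, called the *surrogate*. It begins with the start token, if there is one. The states $h_i^l$, the probes $G_j^l$ and the clock $\Gamma_j$ all refer to the surrogate. The *epoch* of position $j$ is $\lfloor K\Lambda\Gamma_j\rfloor$. The *type* of a label is its cell together with the epoch of the preceding position.

*The rule.* Suppose that the surrogate has $u$ tokens at the start of a round. For a cell $I$, let $n(I)$ count the labels so far whose type is $I$ with the epoch of position $u$. Call $b$ *admissible* if both conditions hold:

1. Appending the next $b$ covariates, without their labels, would advance the clock by at most $\eta$.
2. For each cell $I$, at most $\eta\,n(I)$ of the next $b$ labels lie in $I$.

Take the largest admissible $b$ that is smaller than the number of remaining examples. Append the $b$ covariates in order, then the $b$ labels in increasing order, then the closing covariate and label. After the last round, append the query. Let $F$ be the model's output on the surrogate. It depends only on $\mathcal T$ and the query.

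Zero is admissible, and if $b+1$ is admissible then so is $b$. The run therefore has length $b$ exactly when $b$ is admissible and either $b+1$ is inadmissible or only $b+1$ examples remain. This verifies Definition D.3.

*Step 1: the labels of a run receive little attention.* Let $y\in I$ be a label of the run, so that $n(I)\ge1$. By Lemma D.2(a,b), each of the $n(I)$ earlier labels has its state within $2/\Lambda$ of $G_u^{l-1}(y)$. For every query state $h$, every head of layer $l$, and every $g$ within $1/\Lambda$ of $G_u^{l-1}(y)$, it follows that
$$e^{a(h,g)}\le\frac{e^3}{n(I)}\sum_{i\le u}e^{a(h,h_i^{l-1})}.\tag{5}$$
By condition 2, the factors $e^3/n(I)$ sum over the labels of the run to at most $21J\eta$.

We claim that $\Gamma_{u+2b}-\Gamma_u\le\beta$. The covariates contribute at most $\eta$. Proceed through the sorted labels. As long as the clock has advanced by at most $\beta$, the next label $y$ has its state within $K\beta\le1/\Lambda$ of $G_u^{l-1}(y)$ at every level. By (5), it advances the clock by at most $e^3/n(I)$. The running total thus never exceeds $\eta+21J\eta\le\beta$.

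This has two consequences. For each $y$, the probes $G_j^l(y)$ with $u\le j\le u+2b$ are within $K\beta$ of one another. Also, any later token or probe gives the labels of the run total weight at most $\beta$.

*Step 2: the surrogate has almost the same states as the prompt.* Let $\delta_l$ be the largest difference between the level-$l$ states of a token in the prompt and in the surrogate. Then $\delta_0=0$. Suppose that $\delta_{l-1}\le\varepsilon$.

In the prompt, each label $y$ of a run has its state within $\delta_{l-1}+K\beta\le1/\Lambda$ of $G_u^{l-1}(y)$, so (5) applies to it. The first $u$ tokens are the same in both sequences up to order. Using their states in the prompt changes the sum in (5) by a factor of at most $e^{\Lambda\delta_{l-1}}\le e^{1/2}$. In layer $l$ on the prompt, every token after position $u$ therefore gives the labels of this run total weight at most $2\beta$.

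Now apply Lemma D.1 to each kind of token.

- A token outside the runs has the same predecessors in both sequences. Its difference at level $l$ is at most $A\delta_{l-1}$.
- A covariate in a run has some labels of that run as extra predecessors in the prompt. Its difference is at most $A(\delta_{l-1}+2\beta)$.
- For the $k$-th label $y$ of a run, in the original order, compare its state in the prompt with the probe $G_{u+k}(y)$. They differ by at most $\delta_{l-1}+K\beta$ at level $l-1$. The only unmatched tokens are the earlier labels of the run. At level $l$ they therefore differ by at most $A(\delta_{l-1}+K\beta+2\beta)$. The probe is within $K\beta$ of the label's state in the surrogate.

In all cases $\delta_l\le A(\delta_{l-1}+4K\beta)$. By (4) and induction, $\delta_l\le4K^2\beta=\varepsilon$ at every level.

*Step 3: there are few rounds.* Let $V$ be the bound of Lemma D.2(c) for $n=2t+2$. In every round but the last, $b+1$ is inadmissible.

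Suppose that condition 1 fails for $b+1$. Compare the closing covariate, and a probe after it, in the sequences with and without the labels of the run. These labels have weight at most $\beta$. By (4), the states of the two tokens change by at most $K\beta\le1/\Lambda$, so the probe's scores change by at most $2$. The clock increment of the closing covariate in the surrogate is therefore at least $e^{-4}(1-\beta)\ge1/60$ times its increment without the labels. The round thus advances the clock by at least $\eta/60$. There are at most $60V/\eta$ such rounds.

The epoch changes in at most $K\Lambda V$ rounds. In each remaining round, condition 2 fails for $b+1$ in some cell while the epoch stays fixed. The number of labels of that type then grows from $n(I)$ to an integer larger than $(1+\eta)n(I)$. This happens at most $1+2\eta^{-1}\log t$ times per type, and there are at most $J(K\Lambda V+1)$ types. The number of rounds is at most
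$$1+\frac{60V}{\eta}+K\Lambda V+J(K\Lambda V+1)\Big(1+\frac{2\log t}{\eta}\Big)\le\frac{(R\Lambda^L\log3t)^C}{\varepsilon}.\qquad∎$$

### D.4 Information in a transcript

Consider a smooth unit-speed path of tasks on the sphere $|\theta|=r$. At a point of the path, the derivative of the log-likelihood of one example is
$$\psi(x,y)=\sigma^{-1}\big[e\,\dot w^\top x+\dot\sigma(e^2-1)\big],\qquad e=(y-w^\top x)/\sigma.$$
Write $\psi_j=\psi(x_j,y_j)$ and $S_0=0$. With braces denoting a multiset, put
$$S_b=\mathbb E\Big[\sum_{j\le b}\psi_j\ \Big|\ x_1,\dots,x_b,\{y_1,\dots,y_b\}\Big].$$
By exchangeability of the examples, $S_b$ is symmetric in the covariates as well as in the labels.

**Lemma D.5.** *Let $\mathcal I=C\sigma^{-2}(r/\sigma)^{C}$. Then $\mathbb ES_b^2\le\mathcal I$ for every $b$, and $\mathbb E\max_{b\le t}S_b^2\le C\mathcal I\log3t$.*

*Proof.* For $b=1$ we have $\mathbb E\psi^2\le2/\sigma^2$. Let $b\ge2$. Write $p$ for the densities at the current task, $\xi_j=(x_j,y_j)$ and $\bar y=(y_1+y_2)/2$. Define
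$$k(\xi_1,\xi_2)=\big[\psi(x_1,y_1)-\psi(x_1,y_2)\big]\,\frac{p(y_2\mid x_1)\,p(x_2\mid\bar y)}{p(x_2,y_2)},$$
where $p(\cdot\mid\bar y)$ is the conditional density of a covariate given the label value $\bar y$. We verify four properties.

*(i) $\mathbb E[S_b\,k(\xi_1,\xi_2)]=0$.* The product
$$k\,p(\xi_1)p(\xi_2)=\big[\psi(x_1,y_1)-\psi(x_1,y_2)\big]\,p(x_1)p(y_1\mid x_1)p(y_2\mid x_1)\,p(x_2\mid\bar y)\tag{6}$$
changes sign when $y_1$ and $y_2$ are exchanged, while $S_b$ does not change. Integrability follows from (iv).

*(ii) $\mathbb E[k\mid\xi_1]=\psi_1$.* Integrate (6) over $x_2$ and then over $y_2$, using $\mathbb E[\psi\mid x]=0$.

*(iii) $\mathbb E[k\mid\xi_2]=0$.* For a task $\theta'$ on the path, let
$$q_{\theta'}(y_1,y_2)=\int p(x)\,p_{\theta'}(y_1\mid x)\,p(y_2\mid x)\,dx.$$
This is a centered bivariate normal density with both variances equal to $r^2$, so it is symmetric in $(y_1,y_2)$. The integral of (6) over $x_1$ is $p(x_2\mid\bar y)$ times the derivative along the path of $q_{\theta'}(y_1,y_2)-q_{\theta'}(y_2,y_1)$. It therefore vanishes.

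*(iv) $\mathbb Ek^2\le C\sigma^{-2}(r/\sigma)^C$.* Put $\rho=|w|/r$, $\bar\rho=\sigma/r$ and $e_i=(y_i-w^\top x_1)/\sigma$. Let $\zeta$ be the coordinate of $x_1$ along $w$, or any coordinate if $w=0$. Since $x\mid y\sim\mathcal N(wy/r^2,\,I-ww^\top/r^2)$,
$$\int\frac{p(x_2\mid\bar y)^2}{p(x_2\mid y_2)}\,dx_2=e^{\rho^2(e_1-e_2)^2/4},\qquad\frac{p(y_2\mid x_1)}{p(y_2)}=\bar\rho^{-1}e^{-e_2^2/2+(\rho\zeta+\bar\rho e_2)^2/2}.$$
Averaged over the other coordinates of $x_1$, the squared bracket in $k$ is at most $C\sigma^{-2}(1+\zeta^2+e_1^2+e_2^2)^2$. Hence
$$\mathbb Ek^2\le\frac{C}{\sigma^2\bar\rho}\int(1+\zeta^2+e_1^2+e_2^2)^2\,e^{-Q/2}\,d\zeta\,de_1\,de_2,$$
where, using $\rho^2+\bar\rho^2=1$,
$$\begin{aligned}Q&=(\bar\rho\zeta-\rho e_2)^2+e_1^2+e_2^2-\tfrac12\rho^2(e_1-e_2)^2\\&\ge(\bar\rho\zeta-\rho e_2)^2+\bar\rho^2(e_1^2+e_2^2)\ \ge\ \tfrac13\bar\rho^4(\zeta^2+e_1^2+e_2^2).\end{aligned}$$
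This proves (iv).

Now let $g(\xi_1,\xi_2)=\psi_1-k(\xi_1,\xi_2)$. By (ii) and (iii), $g$ has conditional mean zero given either argument, and $\mathbb Eg^2\le\mathbb Ek^2$. In the degenerate U-statistic
$$U_b=\frac1{b-1}\sum_{i\ne j}g(\xi_i,\xi_j),$$
terms from different unordered pairs are orthogonal. Thus $\mathbb EU_b^2\le\frac{2b}{b-1}\mathbb Eg^2\le4\mathbb Ek^2$. By (i) and exchangeability,
$$\mathbb ES_b^2=b\,\mathbb E[S_b\psi_1]=b\,\mathbb E[S_b\,g(\xi_1,\xi_2)]=\mathbb E[S_bU_b].$$
Cauchy–Schwarz gives $\mathbb ES_b^2\le4\mathbb Ek^2$, which is the first claim.

For the second claim, let $\mathcal G_b$ be generated by the multisets $\{x_1,\dots,x_b\}$ and $\{y_1,\dots,y_b\}$ and by the later examples. These $\sigma$-fields decrease with $b$, and $S_b/b=\mathbb E[\psi_1\mid\mathcal G_b]$. So $S_b/b$ is a reverse martingale. Doob's $L^2$ inequality gives
$$\mathbb E\max_{2^i\le b<2^{i+1}}S_b^2\le16\,\mathbb ES_{2^i}^2.$$
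Sum over $i\le\log_2t$. ∎

**Lemma D.6.** *Suppose that a cutting rule always has at most $N$ rounds. If $B\ge2$, $|\theta|=|\theta'|\le B$ and $\sigma,\sigma'\ge1/B$, then the laws of its transcript satisfy*
$$\mathrm{TV}\big(\mathbb P_\theta^{\mathcal T},\mathbb P_{\theta'}^{\mathcal T}\big)\le B^C\sqrt N\,\log(3t)\,|\theta-\theta'|.$$

*Proof.* Join the tasks by the shorter great-circle arc. Its length is at most $2|\theta-\theta'|$, and the noise level along it stays at least $1/B$. For $0\le f\le1$, the derivative of $\mathbb Ef(\mathcal T)$ along the arc is $\mathbb E[f(\mathcal T)\sum_{j\le t}\psi_j]$.

Let $X_k$ be the statistic $S_b$ of the $k$-th run plus the value of $\psi$ at its closing example. Set $X_k=0$ after the last round. Fix a possible list of run lengths. By Definition D.3, the indicator that this list occurs, multiplied by $f(\mathcal T)$, is a function of the summaries of that fixed partition. Conditioning on these summaries and then summing over all lists gives
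$$\mathbb E\Big[f(\mathcal T)\sum_{j\le t}\psi_j\Big]=\mathbb E\Big[f(\mathcal T)\sum_{k\le N}X_k\Big].$$

The end of each round is a stopping time. Let $\mathcal F_k$ contain all examples up to the end of round $k$. Given $\mathcal F_{k-1}$, the remaining examples are i.i.d. The same conditioning argument shows that $X_k$ has the same conditional mean as the sum of $\psi_j$ over round $k$. That mean is zero by optional stopping. Moreover,
$$\mathbb E[X_k^2\mid\mathcal F_{k-1}]\le2\,\mathbb E\max_{b\le t}S_b^2+2\,\mathbb E\max_{j\le t}\psi_j^2\le B^C\log^2(3t).$$
Here we used Lemma D.5 and the fact that $\sigma\psi$ is sub-exponential with an absolute constant.

The $X_k$ are therefore orthogonal, and the derivative is at most $B^C\sqrt N\log3t$ in absolute value. Integrating along the arc and taking the supremum over $f$ completes the proof. ∎
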